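# Maximum Likelihood Density Estimation in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Hölder densities on the unit interval which are bounded away from zero, the exact minimax constant in the uniform norm is known. We ask how close the maximum likelihood estimator comes to it, when the likelihood is maximized over all densities with the given Hölder exponent $\beta$ and Hölder constant. If $\beta\le1$ or $\beta$ is an integer, its worst-case error is asymptotically exactly $2^{1/(2\beta+1)}$ times the minimax error. This includes the range $\beta\le1/2$, where white noise approximation fails. For every other $\beta$ there is a fixed density at which the estimator misses the minimax rate by a power of $n$. We bound this power from below but do not determine it.

## 1 Introduction

Korostelev and Nussbaum [7] found the exact asymptotics of the minimax sup-norm risk for Hölder densities, following Korostelev [6] and Donoho [4] in Gaussian models. The bound is attained by a kernel estimator built from the solution of an extremal problem. The Hölder densities form a compact convex set, so there is a competitor which needs neither kernel nor bandwidth: one may maximize the likelihood. Here we determine what this costs.

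Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]$. Write $\beta=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$, and put
$$[g]=\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^\alpha}.$$
Let $\mathcal H$ be the set of functions on $[0,1]$ with $[g]\le L$, and $\Sigma(\beta,L,b)$ the set of densities $g\in\mathcal H$ with $g\ge b$. We assume $f\in\Sigma(\beta,L,b)$, where $L>0$ and $0<b<1$. Let $B_*$ be the largest value taken by a density in this class, and $A_\beta$ the maximum of $g(0)$ over functions on the line with $\|g\|_2\le1$, $[g]\le1$. Define
$$\psi_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)},\qquad C=A_\beta\Big(\frac{2B_*L^{1/\beta}}{2\beta+1}\Big)^{\beta/(2\beta+1)}.\tag{1}$$
A loss function $w$ is bounded, continuous and nondecreasing, with $w(0)=0$. By [7], the minimax risk for the loss $w(\psi_n^{-1}\|\cdot\|_\infty)$ tends to $w(C)$.

Let $\hat f_n$ be any measurable maximizer of $\prod_i g(X_i)$ over $g\in\Sigma(\beta,L,0)$. Thus the estimator uses $\beta$ and $L$, but the constraint $g\ge b$ is not imposed.

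**Theorem 1.** *If $0<\beta\le1$ or $\beta$ is an integer, then for every loss function $w$*
$$\lim_{n\to\infty}\ \sup_{f\in\Sigma(\beta,L,b)}\mathbb E_f\,w\big(\psi_n^{-1}\|\hat f_n-f\|_\infty\big)=w\big(2^{1/(2\beta+1)}C\big).\tag{2}$$

Maximum likelihood therefore needs $2^{1/\beta}$ times as many observations as the minimax estimator. The condition on $\beta$ is necessary. For noninteger $\beta>1$, Theorem 2 in Section 6 gives a fixed density at which the error exceeds $\psi_n$ by a power of $n$.

One would have expected trouble at the other end of the scale. Asymptotic equivalence to white noise breaks down at $\beta=1/2$ (Brown and Zhang [3]). For $\beta<1/2$ the entropy bounds of Birgé and Massart [1] give only the Hellinger rate $n^{-\beta/2}$, and their examples show that entropy alone can give essentially no more. For maximum likelihood over the full Hölder class, however, the exponent $1/2$ plays no role.

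The closest earlier work known to us is [14]. It obtains sup-norm rates for Lipschitz least squares regression, which are optimal in dimensions one and two under a margin condition on the Lipschitz constant. Theorem 1 allows no margin, and the worst case comes from densities which exhaust the constraint. For smooth strictly decreasing densities, the sup-norm error of the monotone maximum likelihood estimator is described in [5].

Section 2 contains preliminaries. Section 3 proves the upper bound for integer $\beta$, using the estimates for spline projections of Shadrin [12] and Passenbrunner and Shadrin [11]. The idea of controlling a constrained spline fit through the linear pieces of its solution map is known in shape-restricted regression, cf. [8]. Section 4 treats $\beta<1$, where the constraint ties distant points together and the estimator is not local. There we use the no-crossing rule for concave transport costs (McCann [10]) and a resampling argument. The lower bound in Section 5 combines the bump construction of [7] with an argument in the spirit of the constrained risk inequality of Brown and Low [2].

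## 2 The Empirical Noise and the Likelihood Inequality

We drop the index $n$ and take $n$ large. Positive constants $K,c$ may change from line to line. They and all $o(\cdot)$ terms are uniform in $f$ and in the sample. Put
$$N=\lceil n^{1/(2\beta+1)}\rceil,\quad \delta=\frac1N,\quad h=\psi^{1/\beta},\quad T=\log\log n,\quad R=Th,\quad \sigma^2=\frac{2B_*\log n}{(2\beta+1)n}.$$
Then $\sigma^2$ is a constant multiple of $h\psi^2$. For each fixed $j$ we have $T^j\delta=o(h)$ and $T^jh=o(\delta\log n)$.

By scaling, the definition of $A_\beta$ gives the sharp inequality
$$\|g\|_\infty\le C\psi\,([g]/L)^{1/(2\beta+1)}(\|g\|_2/\sigma)^{2\beta/(2\beta+1)}\tag{3}$$
on the line. For $\beta\le1$ equality holds for $(t-L|x|^\beta)_+$. Write $\|\cdot\|_W$ for the norm of $L_2(W)$. If $[g]\le2L$ on an interval $W$ of length $s$, comparison with a Taylor polynomial gives
$$\sup_W|g^{(j)}|\le K\big(s^{\beta-j}+s^{-j-1/2}\|g\|_W\big),\qquad 0\le j\le\beta.\tag{4}$$

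Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. Put $\nu=P_n-P$ and $D=\hat f-f$. For a signed measure $\mu$, let $\mu^*(W)$ be the supremum of $|\mu(I)|$ over intervals $I\subset W$, including single points.

Divide $[0,1]$ into $N$ *cells* $J$ of length $\delta$, and call their centers *grid points*. Define step functions by $\xi=\nu(J)/\delta$ and $\xi^*=\nu^*(J)/\delta$ on $J$. The *energy* of an interval $W$ is $e(W)=\sigma^{-2}\|\xi\|_W^2$. The *window* of $y$ is $[y-R,y+R]\cap[0,1]$, and $e(y)$ denotes its energy.

**Lemma 1.** *(a) There is a set $\Omega$ of samples, of probability $1-O(n^{-2})$, on which no observation is an endpoint of a cell, $\hat f\ge b/2$, and*
$$\|\xi^*\|_W\le K\sigma\quad\text{for all intervals with }|W|\le\delta\log n.\tag{5}$$
*(b) For fixed $s>0$ and $|W|\le T^5h$ we have $\mathbb P(e(W)\ge s)\le N^{-s+o(1)}$.*

*(c) Let $V=[y-T^2h,y+T^2h]\subset[0,1]$. If $|\nu(V)|\le K\sigma|V|^{1/2}$, the bound in (b) holds for $e(y)$ conditionally on $\{i:X_i\in V\}$ and on the observations outside $V$.*

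**Proof.** Let $d$ cells cover $W$. Then $\|\xi\|_W\le\sup\nu(u)$, taken over step functions on these cells with $\|u\|_2=1$. An $\eta$-net of this sphere has at most $(3/\eta)^d$ elements and loses a factor $1-\eta$. We have $P(u^2)\le B_*$, $|u|\le\delta^{-1/2}$ and $\sigma\delta^{-1/2}\to0$. Bernstein's inequality therefore gives
$$\mathbb P(e(W)\ge s)\le(3/\eta)^dN^{-s(1-\eta)^2(1+o(1))}.$$
The choice $\eta=1/T$ proves (b). In (c) the conditional mean of $\nu(u)$ is $\nu(V)P(u)/P(V)=o(\sigma)$, and its conditional variance is at most $(B_*+o(1))/n$. So the same proof applies.

For (a), take $\eta=1/2$ and $s$ large. This gives (5) for $\xi$, and hence the cell counts satisfy $n_J\le Kn\delta$. Given the counts, $\nu^*(J)\le|\nu(J)|+2n_J\kappa_J/n$, where the $\kappa_J$ are the independent Kolmogorov distances within the cells. The inequality $\mathbb P(n_J\kappa_J^2>z)\le2e^{-2z}$ of [9] gives $\mathbb E\exp(n_J\kappa_J^2)\le3$. Hence $\sum n_J\kappa_J^2\le K\log n$ on every block of at most $\log n+2$ consecutive cells, with probability $1-O(n^{-2})$. This proves (5).

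Finally, $P_n\log((\hat f+f)/2f)\ge0$ by concavity. The functions $\log((g+f)/2f)$ with $g\in\Sigma(\beta,L,0)$, $f\in\Sigma(\beta,L,b)$ form a totally bounded subset of $C[0,1]$. By Hoeffding's inequality, the Kullback distance from $f$ to $(f+\hat f)/2$ exceeds a fixed positive number only with exponentially small probability. Pinsker's inequality and equicontinuity then give $\|D\|_\infty\le b/2$. □

On $\Omega$, (5) implies
$$\|\xi^*\|_2\le K\delta^\beta,\qquad c\delta\le P_n(J)\le K\delta,\qquad \nu^*(W)\le K\sigma|W|^{1/2}\quad(\delta\le|W|\le\delta\log n).\tag{6}$$
By (b) and a union bound there is $\Omega_1\subset\Omega$, of probability tending to one, on which
$$e(W)\le1+o(1)\ \text{ for all }|W|\le T^4h,\qquad e(W)=o(1)\ \text{ if moreover }W\text{ contains }0\text{ or }1.$$

On $\Omega$ put $\lambda=P_n(1/\hat f)$ and $\rho=\hat f^{-1}P_n-\lambda\,dx$, a measure of total mass zero. For $g\in\mathcal H$, a small step from $\hat f$ towards $g+1-\int g$ stays in $\Sigma(\beta,L,0)$. Differentiating the log-likelihood in this direction, we get
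$$\rho(g)\le\rho(\hat f),\qquad g\in\mathcal H.\tag{7}$$
We also note that
$$\hat f\rho=\nu-D\,dx-(\lambda-1)\hat f\,dx.\tag{8}$$

**Proposition 1.** *For every $\beta>0$ we have $\|D\|_2+|\lambda-1|\le K\delta^\beta$ on $\Omega$.*

**Proof for $\beta\ge1$.** Let $g$ be Lipschitz and $W$ a union of cells. Subtracting the cell averages of $g$ and integrating by parts gives
$$|\nu(g1_W)|\le\|\xi\|_W\|g\|_W+\delta\|\xi^*\|_W\|g'\|_W.\tag{9}$$
By (7), $0\le\rho(D)=\nu(D/\hat f)-\int D^2/\hat f$. By (4) on each cell, $\delta\|D'\|_2\le K(\|D\|_2+\delta^\beta)$. Hence $\|D\|_2^2\le K\delta^\beta(\|D\|_2+\delta^\beta)$. It remains to use $\lambda-1=\nu(1/\hat f)-\int D/\hat f$. □

The case $\beta<1$ is proved in Section 4. For $\beta\ge1$, (8), (9) and $\nu^*([0,1])\le\|\xi^*\|_2$ now give
$$|\rho(g)|\le K\delta^\beta(\|g\|_2+\delta\|g'\|_2),\qquad\rho^*([0,1])\le K\delta^\beta.\tag{10}$$

## 3 The case of integer Hölder exponent

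Here $\beta=k+1$, and $\mathcal H$ is defined by $|g^{(\beta)}|\le L$ a.e. For a finite signed measure $\mu$, let $\Pi\mu$ minimize $\frac12\|g\|_2^2-\mu(g)$ over $\mathcal D=\mathcal H-f$. The minimizer exists and is unique, by (4), compactness and strict convexity.

**Lemma 2.** *For every $x$, with the supremum taken over nondegenerate intervals,*
$$|\Pi\mu_1(x)-\Pi\mu_2(x)|\le K\sup_{I\ni x}\frac{(\mu_1-\mu_2)^*(I)}{|I|}.$$

**Proof.** Consider splines of degree $k$ with arbitrary simple knots and consecutive knot intervals $I_1,I_2,\dots$, half-open if $k=0$. By [11, Lemma 2.1], the kernel of the orthogonal projection onto this space satisfies
$$|G(x,y)|\le Kq^{|i-j|}/|I_{ij}|,\qquad x\in I_i,\ y\in I_j.\tag{11}$$
Here $I_{ij}$ is the convex hull of $I_i\cup I_j$, and $K$ and $q<1$ depend only on $k$. On $I_j$ the function $G(x,\cdot)$ is a polynomial of degree at most $k$, so its variation obeys the same bound. Integrating by parts and summing over $j$, we see that the lemma holds for the linear map $\mu\mapsto\int G(\cdot,y)\,d\mu(y)$.

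Let $\mathcal D_m$ be the polyhedron of splines
$$p(x)+\sum_{i=1}^{m-1}c_i\frac{(x-i/m)_+^k}{k!},\qquad\deg p\le k,\qquad\Big|c_i+\int_{(i-1)/m}^{i/m}f^{(\beta)}\Big|\le\frac Lm,$$
and define $\Pi_m$ with $\mathcal D_m$ in place of $\mathcal D$. Each face of $\mathcal D_m$ is parallel to the spline space whose knots are the $i/m$ with $c_i$ free. Along the segment from $\mu_1$ to $\mu_2$, the map $\Pi_m$ is continuous and piecewise affine, and on each piece its linear part is the projection onto one of these spaces. Thus the lemma holds for $\Pi_m$, uniformly in $m$.

Taking $c_i=\int_{(i-1)/m}^{i/m}g^{(\beta)}$ for $g\in\mathcal D$ shows that $\mathcal D_m$ and $\mathcal D$ are at Hausdorff distance $O(1/m)$ in the uniform norm. Since $0\in\mathcal D_m$, (4) shows that $\Pi_m\mu$ stays bounded. By compactness and uniqueness it converges uniformly to $\Pi\mu$. □

**Proof of Theorem 1. The upper bound for integer $\beta$.** We work on $\Omega_1$. By (7), $\rho$ annihilates polynomials of degree at most $k$. Hence $\rho(g)=\int\Lambda g^{(\beta)}$, where $\Lambda(s)=\int(x-s)_+^k\,d\rho(x)/k!$ vanishes outside $[0,1]$. Inequality (7) says that $\hat f^{(\beta)}=L\operatorname{sign}\Lambda$ a.e. on $\{\Lambda\ne0\}$. Since $\hat f>0$, it follows that $\hat f$ also maximizes
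$$\tilde\rho(g)=\int\hat f\Lambda g^{(\beta)}$$
over $\mathcal H$.

Leibniz' rule and integration by parts show that $\tilde\rho-\hat f\rho$ has a density, which is a linear combination of products $\Lambda^{(i)}\hat f^{(\beta-i)}$ with $i\le k$. These are $O(\delta^\beta)$ by (10). So (8) gives $\tilde\rho=\nu+\zeta\,dx-D\,dx$ with $\|\zeta\|_\infty\le K\delta^\beta$. The maximizing property of $\hat f$ is now exactly the variational inequality for
$$D=\Pi(\nu+\zeta\,dx).$$

Fix $x$, let $W$ be the union of the cells meeting its window, and put $g=\Pi(1_W\nu)$. By (6), $\nu^*(I)\le K\psi T^{-1/2}|I|$ whenever $|I|\ge R$. Lemma 2 therefore gives $D(x)=g(x)+o(\psi)$.

Since $0\in\mathcal D$, we have $\|g\|_2^2\le\nu(g1_W)$. By (4), $h\|g'\|_W\le K(\|g\|_2+T^{1/2}\sigma)$. Inserting this and (5) into (9), we obtain
$$\|g\|_2\le\sigma\big(e(W)^{1/2}+o(1)\big).$$
If $x$ is within $R$ of an endpoint, then $\|g\|_2=o(\sigma)$, and $g(x)=o(\psi)$ by (4). Otherwise multiply $g$ by a smooth cutoff of width $R$, with values in $[0,1]$ and equal to one at $x$. As $\|g^{(j)}\|_\infty\le Kh^{\beta-j}$, the product has Hölder constant at most $2L+o(1)$ on the line. By (3), $|g(x)|\le(2^{1/(2\beta+1)}+o(1))C\psi$. □

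## 4 The case of Hölder exponent $\beta<1$

We work on $\Omega$. Call a pair $(x,y)$ with $x\neq y$ *tight* if $\hat f(x)-\hat f(y)=L|x-y|^\beta$. Call a function $u$ *admissible* if $u(x)\ge u(y)$ for all tight pairs. Constants and the functions $\hat f-g$, $g\in\mathcal H$, are admissible. So are maxima, minima and positive multiples of admissible functions. We shall use the inequality
$$s^\beta+t^\beta-(s+t)^\beta\ge(2-2^\beta)\min(s,t)^\beta,\tag{12}$$
which holds because the left side increases in both variables.

Let $\bar u$ be the step function which agrees with $u$ at the grid points. The next lemma removes all scales below $\delta$. It is the reason why the exponent $1/2$ is not critical.

**Lemma 3.** *If $u$ is admissible, then $\rho(\bar u)\ge-K[u]\delta^\beta\sum\rho^*(J)$, where the sum extends over the cells within distance $K\delta$ of $\{u\ne0\}$.*

**Proof.** By the Kantorovich–Rubinstein theorem [13, Theorem 1.14], $\max_{\mathcal H}\rho(g)$ equals the minimum of $\int L|x-y|^\beta d\pi$ over measures $\pi$ with marginals $\hat f^{-1}P_n$ and $\lambda\,dx$. By (7), an optimal $\pi$ is carried by the tight pairs.

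Two tight pairs $(x,y)$, $(x',y')$ satisfy
$$|x-y|^\beta+|x'-y'|^\beta\le|x-y'|^\beta+|x'-y|^\beta.$$
Suppose they interlace, with consecutive gaps $s,t,r>0$. The left side is then $(s+t)^\beta+(t+r)^\beta$. The right side is $s^\beta+r^\beta$ or $t^\beta+(s+t+r)^\beta$, and both are smaller. So tight pairs do not cross.

Next suppose that $y$ and $x'$ lie in the same cell, and let $s,t$ be the lengths of the two pairs. Estimating $\hat f(x)-\hat f(y')$ from both sides gives $s^\beta+t^\beta\le(s+t)^\beta+2\delta^\beta$. By (12), $\min(s,t)\le K_1\delta$ for a constant $K_1$. Call a pair *short* if its length is at most $K_1\delta$, and *long* otherwise. Splitting $\pi$ accordingly and taking differences of marginals, write $\rho=\rho_s+\rho_l$. We have just shown that $\rho_l$ has constant sign on each cell.

We claim that at every endpoint $z$ of a cell
$$|\rho_s([0,z])|\le2\rho^*([z-K_1\delta,z]).\tag{13}$$
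The quantity $\rho_s([0,z])$ is the signed mass of the short pairs straddling $z$. If there are any, their open intervals are nested, with a union $(a,a')$ of length at most $K_1\delta$. A tight pair with one end in $(a,z)$ has its other end in $[a,a']$, for otherwise it would cross one of them. Hence $\rho_s([0,z])$ and $\rho((a,z))$ differ only through pairs with the endpoint $a$. These have mass $\rho(\{a\})$, which proves (13).

Summation by parts and (13) give the required bound for $|\rho_s(\bar u)|$. For the long pairs we have $\rho_l(u)\ge0$ by admissibility. Finally $|\bar u-u|\le[u]\delta^\beta$ and $|\rho_l|(J)=|\rho(J)-\rho_s(J)|$, so (13) bounds $|\rho_l(\bar u-u)|$ as well. □

**Proof of Proposition 1 for $\beta<1$.** For an interval $I$ in the cell with center $z$,
$$\rho(I)=\frac{\nu(I)-D(z)|I|}{\hat f(z)}+(1-\lambda)|I|+O(\delta^{1+\beta}).\tag{14}$$
Put $Z=\|\bar D\|_2+\delta^\beta$. From $\rho(1)=0$ and (6) we get $|\lambda-1|\le KZ$, and then $\sum_J\rho^*(J)\le KZ$. Also $\int\bar D=O(\delta^\beta)$. Lemma 3 with $u=D$ gives $\|\bar D\|_2^2\le K\delta^\beta Z$, so $Z\le K\delta^\beta$. □

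From here on we bound $D$ from above. For $-D$ one reverses the signs of $f,\hat f,\xi,\rho$ and keeps the weight $1/\hat f$.

Let $\ell\in[h,n^{-c}]$ be such that $\|D\|_\infty\le K\ell^\beta$. A *test function* is an admissible $u$ with $0\le u\le D_+$ and $[u]\le2LT$. Suppose it vanishes outside a union $U$ of intervals of length at least $h$. Then
$$\int\frac{u(u-\xi)}{\hat f}\le\int\frac{u(D-\xi)}{\hat f}\le KT\delta^\beta\ell^\beta|U|.\tag{15}$$
Indeed, by (5), (14) and Proposition 1, the sum in Lemma 3 is at most $K\ell^\beta|U|$. This gives the second inequality for $\bar u,\bar D$ and the step version of $\hat f$. Removing the bars costs a term of the same order.

If $U$ is a single interval with $|U|\le T^4\ell$, then $\hat f$ is constant on $U$ up to a factor $1+o(1)$. So (15) yields
$$\|u\|_2\le(1+o(1))\,\sigma\,e(U)^{1/2}+o(\ell^{\beta+1/2}).\tag{16}$$

Define
$$t(x,y)=\hat f(x)-L|x-y|^\beta-f(y).$$
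This is the error which the value $\hat f(x)$ forces at $y$. We have $t(x,y)\le\min(D(x),D(y))$.

**Lemma 4.** *(a) If $|x-y|\ge T\ell$ and $0<t\le t(x,y)$, there is a test function $u$, vanishing for $|z-x|>K\ell$, with*
$$\|u\|_2^2\ge\int_0^1(t-L|z-x|^\beta)_+^2\,dz-o(\ell^{2\beta+1}).$$
*(b) Let $0<s\le D(y)$ and $s/2\le t\le s$. If $t(x,y)\le t$ whenever $|x-y|\ge T\ell$, there is a test function $u$, vanishing for $|z-y|\ge T\ell$, with*
$$\int_Iu^2\ge\int_I(s-2L|z-y|^\beta)^2\,dz-o(\ell^{2\beta+1}),\qquad I=\{z\in[0,1]:L|z-y|^\beta\le s-t\}.$$

**Proof.** If $|x-y|\ge T\ell$, moving either point by $O(\ell)$ changes $|x-y|^\beta$ by $o(\ell^\beta)$.

(a) We may assume $t=t(x,y)$. Take
$$u(z)=\min\big\{t(z,y),\ \hat f(z)-\hat f(x)+2t-L|z-x|^\beta\big\}_+.$$
Where $L|z-x|^\beta\le t$, both entries are at least $t-L|z-x|^\beta-o(\ell^\beta)$. Since $\hat f(z)\le\hat f(y)+L|z-y|^\beta$, the second entry is at most
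$$D(y)+t-L\big(|x-y|^\beta+|z-x|^\beta-|z-y|^\beta\big).$$
By (12) this is negative for $|z-x|>K\ell$.

(b) Put $g(z)=\sup\{\hat f(x)-L|x-z|^\beta:|x-y|\ge T\ell\}$ and $u=\min\{D,T(\hat f-g)\}_+$. Then $g\in\mathcal H$, and $g=\hat f$ for $|z-y|\ge T\ell$. On $I$,
$$\hat f(z)-g(z)\ge s-t-L|z-y|^\beta-o(\ell^\beta).$$
Hence $u(z)=D(z)\ge s-2L|z-y|^\beta\ge0$ on $I$, outside a set of length $o(\ell)$. □

We first obtain the rate. Suppose $\|D\|_\infty=D(y)=\ell^\beta$ with $\ell\ge h$. Then $\ell\le n^{-c}$ by Proposition 1 and (4). With $s=\ell^\beta$ and $t=s/2$, one of the two parts of Lemma 4 applies. It gives a test function with $\|u\|_2^2\ge c\ell^{2\beta+1}$, carried by an interval of length at most $2T\ell$. By (5) this interval has energy at most $K\ell/h$. Now (16) gives $\ell^{2\beta+1}\le Kh^{2\beta}\ell$. Thus $\|D\|_\infty\le K\psi$ on $\Omega$, and **we take $\ell=h$ from now on.**

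Fix $M>2^{1/(2\beta+1)}C$. Take the integrals of Lemma 4 over the line, with $t=\tau\psi$ and $s=M\psi$, and divide by $\sigma^2$. This gives
$$E_1(\tau)=(\tau/C)^{2+1/\beta},\qquad E_2(\tau)=\sigma^{-2}\int_{L|z|^\beta\le(M-\tau)\psi}(M\psi-2L|z|^\beta)^2\,dz.$$
Neither depends on $n$. Informally, $E_1(\tau)$ is the energy a distant point needs to force the error $\tau\psi$, and $E_2(\tau)$ is the local energy needed to raise it further to $M\psi$. We have $E_2(M/2)=4E_1(M/2)>1$, and
$$E_1(\tau)+E_2(\tau)\ge5E_1(M/2)>5/4,\qquad M/2\le\tau\le M.\tag{17}$$
To see this, put $q=1/\beta$ and $p=(M-\tau)/\tau\in[0,1]$. Differentiation gives
$$-E_2'(\tau)/E_1'(\tau)=\tfrac12q(q+1)p^{q-1}(1-p)^2.$$
This is at most one, by Taylor's formula for $x^{q+1}$ between $p$ and $1$. So $E_1+E_2$ is nondecreasing.

No single window has energy $5/4$, but two distant windows together may. We must show that the estimator does not connect two such windows. For $\tau>0$, let $Q$ be the set of grid points $x$ which satisfy $e(x)\ge E_1(\tau)$ or lie within $R$ of an endpoint.

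**Lemma 5.** *For fixed $\tau,\varepsilon>0$ there is $\eta>0$ such that, on $\Omega$, at most $N^{o(1)}|Q|$ grid points $y$ satisfy both $D(y)\ge(\tau+2\varepsilon)\psi$ and $e(y)\le\eta$.*

**Proof.** Let $Y$ be a maximal set of such points with mutual distances greater than $2R$. It suffices to show $|Y|\le KT|Q|$. For nonempty $Y$ consider the test function
$$u(z)=\Big(\max_{y\in Y}t(z,y)-(\tau+\varepsilon)\psi\Big)_+.$$
If $u(z)>0$ and $z$ is outside the windows of $Y$, then Lemma 4(a) and (16) show that the grid point nearest to $z$ belongs to $Q$. So $u$ vanishes outside the windows of $Y\cup Q$.

On the window of each $y\in Y$ the $L_2$-norm of $u$ is at least $c\sigma$, because $u(y)\ge\varepsilon\psi$ and $[u]\le2L$. For small $\eta$, this window contributes at least $c\sigma^2$ to the left side of (15). By (5), the rest of $[0,1]$ contributes at least $-KT\sigma^2|Q|$. The right side of (15) is $o(\sigma^2)(|Y|+|Q|)$, and the claim follows. □

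**Proof of Theorem 1. The upper bound for $\beta<1$.** Since $D$ varies by $o(\psi)$ on a cell, it suffices to consider grid points. Suppose that $\Omega_1$ holds and $D(y)\ge M\psi$ at a grid point $y$. Let $x$ maximize $t(x,y)$ subject to $|x-y|\ge R$, and denote the maximum by $\tau^*\psi$.

The integrals in Lemma 4 are at least half of those over the line. By (16) and the definition of $\Omega_1$, whenever one of them is at least $c\sigma^2$, its center is at distance more than $T^3h$ from the endpoints. It then equals the integral over the line.

If $\tau^*\le M/2$, Lemma 4(b) and (16) give $e(y)\ge E_2(M/2)-o(1)$, which is impossible on $\Omega_1$. So $\tau^*>M/2$. Part (a) gives $e(x)\ge E_1(\tau^*)-o(1)$, whence $\tau^*\le C+o(1)$. Part (b) then gives $e(y)\ge E_2(\tau^*)-o(1)$. Moreover $|x-y|>T^3h$. Otherwise we could apply (16) to the maximum of the two test functions, and (17) would contradict the definition of $\Omega_1$.

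Fix a small $\varepsilon>0$, and let $\tau$ be the multiple of $\varepsilon$ with $\tau+4\varepsilon\le\tau^*<\tau+5\varepsilon$. Only finitely many values of $\tau$ occur. Put $e_1=E_1(\tau)$ and $e_2=E_2(\tau+6\varepsilon)$. For $\varepsilon$ small enough, (17) gives
$$0<e_1<1,\qquad e_1+e_2\ge5/4+2\varepsilon.$$
Moving $x$ to the nearest grid point, we see that the following event $B_y$ has occurred: the sample lies in $\Omega$, $e(y)\ge e_2$, and some grid point $x$ satisfies
$$|x-y|\ge T^3h/2,\qquad e(x)\ge e_1,\qquad t(x,y)\ge(\tau+3\varepsilon)\psi.$$
It remains to prove, for fixed $\tau$, that $\sum_y\mathbb P(B_y)\to0$. The sum is over grid points at distance more than $T^3h$ from the endpoints.

Define the *rank of $y$ from $x$* as the number of grid points $z$ with
$$\hat f(z)+L|x-z|^\beta\le\hat f(y)+L|x-y|^\beta.$$
For a sample $X\in\Omega$, let $S(X)$ consist of the points counted in Lemma 5, together with the grid points having rank at most $N^{1/4+\varepsilon}$ from some $x\in Q$. For $X\notin\Omega$ let $S(X)$ be empty. By Lemma 1(b),
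$$\mathbb E|S(X)|\le N^{1/4+\varepsilon+o(1)}\,\mathbb E|Q|\le N^{5/4-e_1+\varepsilon+o(1)}.$$

Fix $y$, and take $V$ as in Lemma 1(c). Form a second sample $X'$ by replacing each observation in $V$ by an independent draw from $f1_V/P(V)$. The pair $(X,X')$ is exchangeable. In the rest of this proof, primes refer to $X'$.

Suppose both samples lie in $\Omega$, and put $v=\hat f-\hat f'$. By (7), $P_n(v/\hat f)\ge0\ge P_n'(v/\hat f')$. By (6) and $f\ge b$, corresponding order statistics of the two samples in $V$ differ by at most $K\sigma|V|^{1/2}$. Therefore
$$P_n\Big(\frac{v^2}{\hat f\hat f'}\Big)\le(P_n-P_n')\Big(\frac v{\hat f'}\Big)\le K|V|\big(\sigma|V|^{1/2}\big)^\beta=\delta^{1+\beta(\beta+1)}N^{o(1)}.$$
Each grid point with $|v|\ge\varepsilon\psi$ contributes at least $c\delta\psi^2$ to the left side through its cell. Hence
$$\#\{\text{grid points }z:|v(z)|\ge\varepsilon\psi\}\le N^{\beta(1-\beta)+o(1)}\le N^{1/4+\varepsilon}.\tag{18}$$

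We claim that $B_y$, $X'\in\Omega$ and $e'(y)\le\eta$ together imply $y\in S(X')$. This is clear if $D'(y)\ge(\tau+2\varepsilon)\psi$, so assume the contrary. The point $x$ in $B_y$ belongs to $Q'$, since the cells meeting its window are untouched. Every $z$ counted in the rank of $y$ from $x$, for the sample $X'$, satisfies
$$\hat f(z)\ge\hat f(x)-L|x-z|^\beta\ge\hat f'(y)+\varepsilon\psi+L|x-y|^\beta-L|x-z|^\beta\ge\hat f'(z)+\varepsilon\psi.$$
So the claim follows from (18).

Finally apply Lemma 1(c), first to $X'$ given $X$ and then to $X$ given $X'$:
$$\begin{aligned}\mathbb P(B_y)&\le2\,\mathbb P\big(B_y,\ e'(y)\le\eta\big)\\&\le2\,\mathbb P\big(y\in S(X'),\ e(y)\ge e_2\big)+O(n^{-2})\\&\le N^{-e_2+o(1)}\,\mathbb P\big(y\in S(X)\big)+O(n^{-2}).\end{aligned}$$
The sum over $y$ is at most $N^{-\varepsilon+o(1)}+O(n^{-1})$. □

## 5 The lower bound

**Proof of Theorem 1, concluded.** Fix a small $\varepsilon>0$. There is a density $f_0\in\Sigma(\beta,L_0,b_0)$, with $L_0<L$ and $b_0>b$, such that on some interval $I$ the function $f_0^{(k)}$ is constant and $f_0\ge(1-\varepsilon)B_*$. To obtain it, start from a density attaining $B_*$. For $\beta<1$, truncate it slightly below its maximum. For integer $\beta$, replace its $\beta$-th derivative by zero on a short interval at the maximum. Then add a constant to restore the integral, and mix with a small multiple of the uniform density.

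There is also a compactly supported $g$ on the line with
$$\int g=0,\qquad[g]\le L,\qquad h\psi^2\|g\|_2^2\le(1-\varepsilon)^2\sigma^2/4,\qquad2g(0)\ge(1-2\varepsilon)2^{1/(2\beta+1)}C.$$
Start from an extremal function for (3). For $\beta<1$ it has compact support. For integer $\beta$ its derivatives are bounded by (4), so a slowly varying cutoff increases $[g]$ arbitrarily little. Subtract a wide flat bump to remove the integral, as in [7], and multiply by a factor slightly below one.

Place points $x_j$ at spacing $R$ in the middle half of $I$, and put
$$g_j(x)=\psi\,g((x-x_j)/h),\qquad f_\theta=f_0+\sum_j\theta_jg_j,\qquad\theta_j=\pm1.$$
Two points at distance at most $R/2$ meet at most one of the supports, and if they meet one, both lie in $I$. At larger distances the perturbation adds $o(1)$ to the Hölder quotient. So $f_\theta\in\Sigma(\beta,L,b)$.

Let the signs be independent and uniform. The likelihood factorizes, so they are also independent given the sample, with log-odds
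$$Z_j=\sum_i\log\frac{f_0+g_j}{f_0-g_j}(X_i).$$
Under $f_\theta$, the variable $Z_j$ has mean $2n\theta_j\int g_j^2/f_0+o(1)$ and variance $O(\log n)$. Since $2n\int g_j^2/f_0\le(1-\varepsilon)\log N$, we have $|Z_j|\le(1-\varepsilon/2)\log N$ with probability tending to one, uniformly in $j$ and $\theta$. By Proposition 1 and (4), on $\Omega$ the number of $j$ with $|D(x_j)|>\varepsilon\psi$ is at most $K\delta^{2\beta}/(h\psi^2)=o(1/R)$.

Hence, with probability tending to one, at least half of the indices $j$ satisfy
$$|Z_j|\le(1-\varepsilon/2)\log N,\qquad|\hat f(x_j)-f_0(x_j)-\hat\theta_j\psi g(0)|\le\varepsilon\psi\ \text{ for some sign }\hat\theta_j.$$
These conditions involve the sample only. The posterior probability that $\theta_j=\hat\theta_j$ for all such $j$ is at most
$$\big(1-\tfrac12N^{-1+\varepsilon/2}\big)^{c/R}\to0.$$
One wrong sign gives $\|D\|_\infty\ge(2g(0)-\varepsilon)\psi$. So the maximum over $\theta$ of the probability of this inequality tends to one. Let $\varepsilon\to0$. Together with Sections 3 and 4 and the properties of $w$, this proves (2). □

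## 6 The case of noninteger Hölder exponent $\beta>1$

Now the constraint ties together distant values of a derivative. To follow the noise in one region, the estimator must change $f^{(k)}$ on a whole interval elsewhere, and integration magnifies this change.

**Theorem 2.** *Let $\beta=k+\alpha$ with $k\ge1$ and $0<\alpha<1$. For every*
$$0<\kappa<\frac{k}{2\beta+1}\min\Big(1-\alpha,\frac1{2k+1}\Big)$$
*there is $f\in\Sigma(\beta,L,b)$, not depending on $n$, such that $\mathbb P_f(\|\hat f_n-f\|_\infty\ge n^\kappa\psi_n)\to1$.*

**Remark.** Proposition 1 and (4) give $\|\hat f_n-f\|_\infty\le Kn^{-2\beta^2/(2\beta+1)^2}$ on $\Omega$. We do not know the exact worst-case exponent between these two bounds.

**Proof.** Shift the sample space to $[-1/2,1/2]$. Choose $\gamma$ with $\alpha<\gamma<\min(1,\alpha+\alpha/(2k))$. For small $a>0$ put
$$\omega(s)=\min\{a^{\alpha-\gamma}s^\gamma,\ s^\alpha,\ (4a)^\alpha\},\qquad F(x)=L\omega(|x|).$$
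Let $f$ be the $k$-fold integral of $F$ from $0$, plus the constant which makes $\int f=1$. The function $\omega$ is concave and nondecreasing, with $\omega(s)\le s^\alpha$. Hence $f\in\Sigma(\beta,L,b)$ for small $a$.

There is $a_0\in(0,a)$ such that
$$L|x-y|^\alpha-F(x)+F(y)\ge\begin{cases}\frac12L|x-y|^\alpha,&|x-y|\le a_0,\\ c|y|^\gamma,&|x-y|\ge a_0.\end{cases}\tag{19}$$
The first line follows from $F(x)-F(y)\le L\omega(|x-y|)$ and $\gamma>\alpha$. For $y$ near zero, the second follows from $F(x)\le L|x-y|^\alpha+K|y|$ and $\gamma<1$. For the remaining $y$ it follows by compactness, since $\omega$ is strictly subadditive.

Put $\ell=T\delta$ and $r=\ell^{\alpha/\gamma}$, so that $\ell=o(r)$. Take a smooth $\phi$ supported in $[-2,2]$ with $\phi^{(k)}=1$ on $[-1,1]$, and a smooth $\chi\ne0$ supported in $(0,1)$. Define
$$u(x)=c_1\ell^\alpha r^k\phi(x/r),\qquad v_j(x)=c_2\ell^\beta\chi^{(k)}((x-x_j)/\ell),$$
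where $x_j=2a+j\ell$ and $0\le j<\lfloor a/\ell\rfloor$.

If $c_1$ and then $c_2$ are small, $f+u+\sum\pm v_j\in\mathcal H$ for all signs. To check this, let $G$ be the $k$-th derivative of the perturbation. We need $G(x)-G(y)$ to be at most the left side of (19). For $|x-y|\le a_0$ this holds because the perturbation has Hölder constant at most $Kc_2+o(1)$. For $|x-y|\ge a_0$ and $|y|\ge r$ it holds because $|G|\le K(c_1+c_2)r^\gamma$. In the remaining case $G(y)=c_1r^\gamma$, while $G(x)\le Kc_2r^\gamma$.

By the choice of $\gamma$,
$$\|u\|_2+\delta\|u'\|_2\le K\ell^\alpha r^{k+1/2}=o(\delta^\beta).$$
So on $\Omega$, (7), (10), (4) and Proposition 1 give
$$\sum_j|\rho(v_j)|\le\rho(D)-\rho(u)\le K\delta^{2\beta}.$$
Apply (8) to $v_j$, and write $\hat fv_j=\hat f(x_j)v_j+g_j$. The $g_j$ have disjoint supports, $|g_j|\le K\ell^{\beta+1}$ and $|g_j'|\le K\ell^\beta$. Using (10) for $\sum\pm g_j$ and $\int v_j=0$, and then integrating by parts, we get
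$$\sum_j|\nu(v_j)|\le\sum_j\Big|\int Dv_j\Big|+K\delta^{2\beta}\le K\ell^{\beta+k}\int_{2a}^{3a}|D^{(k)}|+K\delta^{2\beta}.$$

Each $\nu(v_j)$ has variance of order $\ell^{2\beta+1}/n$ and bounded kurtosis. The left side therefore has mean at least $c\ell^\beta(n\ell)^{-1/2}\ge cT^{\beta-1/2}\delta^{2\beta}$. Changing one observation changes it by at most $K\ell^\beta/n$, so by the Efron–Stein inequality its variance is at most $K\ell^{2\beta}/n$. Consequently, with probability tending to one,
$$\int_{2a}^{3a}|D^{(k)}|\ge cT^{-k-1/2}\delta^\alpha.\tag{20}$$

On the other hand, put $s=\|D\|_\infty^{1/(k+\gamma)}$, which tends to zero on $\Omega$. The mean value theorem for $k$-th differences gives $y\in[0,s]$ with $|D^{(k)}(y)|\le Ks^\gamma$. For $a\le x\le4a$,
$$D^{(k)}(x)\le\hat f^{(k)}(y)+L(x-y)^\alpha-Lx^\alpha\le D^{(k)}(y)+F(y)\le Ks^\gamma.$$
Let $\chi_0\ge0$ be smooth, supported in $[a,4a]$ and equal to one on $[2a,3a]$. Integration by parts gives $|\int\chi_0D^{(k)}|\le K\|D\|_\infty$. Hence
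$$\int_{2a}^{3a}|D^{(k)}|\le2\int\chi_0\,(D^{(k)})_+-\int\chi_0D^{(k)}\le Ks^\gamma.$$
Comparison with (20) yields
$$\|D\|_\infty\ge T^{-K}\delta^{\alpha+k\alpha/\gamma}=\psi_n\,n^{k(1-\alpha/\gamma)/(2\beta+1)-o(1)}.$$
As $\gamma$ increases to its upper limit, $1-\alpha/\gamma$ tends to $\min(1-\alpha,1/(2k+1))$. A suitable fixed $\gamma$ therefore proves the theorem. □
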